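\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}

\begin{document}

\begin{frontmatter}

\title{Eigenvalue embedding of undamped piezoelectric structure systems with no-spillover on interlacing open- and short-circuit spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The no-spillover eigenvalue embedding problem for undamped piezoelectric systems is studied with arbitrarily prescribed new eigenvectors. For nonsingular structural mass and dielectric matrices, a necessary and sufficient solvability condition and all solutions are given. The main result controls the short-circuit spectrum as well. Suppose that the structural mass matrix is positive definite, the dielectric matrix is negative definite, and every mode of the updated system produces a voltage at the ports. Then, for any number of ports, each short-circuit spectrum that strictly interlaces the updated real open-circuit spectrum, with the same multiplicities, is attained by exactly one solution with positive definite mass and unchanged dielectric matrix. This solution is the unique optimizer of a semidefinite program. For one port, interlacing is also necessary. Exact examples illustrate the results.
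\end{abstract}

\end{frontmatter}

\section{Introduction}

Piezoelectric transducers couple the displacement $u\in\R^{n_u}$ of a structure to an electric potential $\phi\in\R^{n_\phi}$. After finite element discretization \cite{Tzou}, the undamped free vibrations are described by
\begin{equation}\label{pencil}
P(\lambda)x=(\lambda M+K)x=0,\qquad
M=\begin{bmatrix}M_u&0\\0&0\end{bmatrix},\quad
K=\begin{bmatrix}K_u&K_{u\phi}\\K_{u\phi}^T&K_\phi\end{bmatrix},\quad
x=\begin{bmatrix}u\\ \phi\end{bmatrix},
\end{equation}
where $M$ and $K$ are real symmetric of order $n=n_u+n_\phi$. By a \emph{system} we mean such a pencil with $M_u$ and $K_\phi$ nonsingular. It is \emph{admissible} if these blocks have their physical signs, $M_u\succ0$ and $K_\phi\prec0$.

A piezoelectric structure has two spectra of practical interest. The $n_u$ finite eigenvalues of (\ref{pencil}) are the \emph{open-circuit eigenvalues}. Let $G\in\R^{n_\phi\times m}$ have rank $m\ge1$, so that $G^T\phi$ lists the voltages at $m$ ports. Short-circuiting the ports imposes $G^T\phi=0$. If the columns of $N$ form a basis of $\ker G^T$, the \emph{short-circuit eigenvalues} are the finite eigenvalues of
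\begin{equation}\label{sc}
\diag(I,N)^TP(\lambda)\diag(I,N).
\end{equation}
For $m=n_\phi$ this pencil is $\lambda M_u+K_u$. The two spectra give the antiresonances and resonances of the transducer, and their differences measure the electromechanical coupling.

Eigenvalue embedding corrects a few eigenpairs of a model. The correction has no spillover if it leaves all the other, usually unknown, eigenpairs in place \cite{Carvalho,ChuLinXu,MaoDai}. Zhao \cite[Theorem 2.6]{Zhao} obtained a parametric family of such corrections for (\ref{pencil}); see also \cite{ZhaoLiao}. His theorem assumes simple nonzero eigenvalues and new eigenvectors in the span of the old ones. Adhikari, Datta, Ganai and Karow \cite[Theorem 5.1]{ADGK} treated general deflating pairs of structured pencils, again within a fixed subspace. Spectral decompositions that underlie this kind of formula are now available for structured matrix polynomials of any degree \cite{ZYL}. These results concern one spectrum only. Simultaneous assignment of selected resonances and antiresonances by structural modification is studied in \cite{RTT}.

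To state our problem, let $X_1\in\R^{n\times p}$ and $\Lambda_1\in\R^{p\times p}$, $1\le p<n_u$, be the eigendata to be replaced. We assume that
\begin{equation}\label{data}
MX_1\Lambda_1+KX_1=0\quad\mbox{and that}\quad \Gamma_1=X_1^TMX_1\ \mbox{is nonsingular}.
\end{equation}
The remaining finite eigendata are a matrix $X_2\in\R^{n\times(n_u-p)}$ of full column rank and a matrix $\Lambda_2$ with $MX_2\Lambda_2+KX_2=0$ and $X_1^TMX_2=0$. The conditions on $\Gamma_1$ and $X_1^TMX_2$ are automatic when the two groups of eigenvalues are disjoint, as in \cite{Zhao}. The eigenvectors at infinity form $\ker M$, which is the same for all systems.

{\bf EEP}: Given a system, $X_1,\Lambda_1$ as in (\ref{data}), and any $\wt X_1\in\R^{n\times p}$ and $\wt\Lambda_1\in\R^{p\times p}$, find a system $\lambda\wt M+\wt K$ whose complete finite eigendata are $(\wt X_1,\wt\Lambda_1)$ and $(X_2,\Lambda_2)$, that is,
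$$\wt M\wt X_1\wt\Lambda_1+\wt K\wt X_1=0,\qquad \wt MX_2\Lambda_2+\wt KX_2=0,\qquad \rank[\wt X_1\ \ X_2]=n_u.$$

We first determine all solutions of the EEP (Theorem \ref{thm-all}). This step is elementary. It shows that the modal masses of the retained modes, which the formulas of \cite{Zhao,ADGK} leave fixed, are free parameters. Our main result (Theorem \ref{thm-main}) uses them to prescribe the entire short-circuit spectrum. It applies to admissible systems when every updated mode produces a port voltage and the two prescribed real spectra strictly interlace, with equal multiplicities. There is then exactly one admissible solution with $\wt K_\phi=K_\phi$, and a semidefinite program finds it. In particular, under these conditions spillover can be avoided in both spectra. By contrast, for one port that sees all old and new modes, an admissible update from \cite{Zhao,ADGK} that changes the open-circuit spectrum keeps at most $2p-1$ of the $n_u$ short-circuit eigenvalues.

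For one port, the underlying inverse problem is the classical recovery of a rank-one perturbation from two spectra \cite{Golub,Gladwell}, whose global geometry is described by Leite and Tomei \cite{LT}. That problem is linear in the reciprocal modal masses. For several ports it is a nonlinear parameterized inverse eigenvalue problem, a class for which local Newton methods \cite{FNO} and convex relaxations \cite{CSC} have been developed. The global existence and uniqueness result and the exact convex formulation in Theorem \ref{thm-core} appear to be new.

Section 2 contains the results, their proofs and an algorithm. Section 3 gives examples.

\section{Eigenvalue embedding with no-spillover}

The subscripts $u$ and $\phi$ denote the first $n_u$ and the last $n_\phi$ rows of a matrix. We begin with the usual static condensation of the potential.

\begin{lem}\label{lem-quad}
The formulas
$$H=M_u^{-1},\qquad C=-K_\phi^{-1}K_{u\phi}^T,\qquad A=-H(K_u-C^TK_\phi C)$$
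define a bijection from the systems onto the real quadruples $(H,A,C,K_\phi)$ in which $H$ and $K_\phi$ are symmetric and nonsingular and $AH=HA^T$. Its inverse is
\begin{equation}\label{inverse}
M_u=H^{-1},\qquad K_{u\phi}=-C^TK_\phi,\qquad K_u=-H^{-1}A+C^TK_\phi C.
\end{equation}
Moreover, $MX\Lambda+KX=0$ if and only if $X_\phi=CX_u$ and $AX_u=X_u\Lambda$.
\end{lem}

\begin{proof}
The two sets of formulas are inverse to each other, and $K_u$ is symmetric exactly when $AH=HA^T$. The second block row of $MX\Lambda+KX=0$ says that $X_\phi=CX_u$. The first then becomes $M_u(X_u\Lambda-AX_u)=0$.
\end{proof}

From now on $A$ and $C$ belong to the original system. By (\ref{data}), $\ker(X_{1u}^TM_u)$ is complementary to the range of $X_{1u}$. It is invariant under $A$, because $X_{1u}^TM_uA=\Lambda_1^TX_{1u}^TM_u$. Hence $(X_2,\Lambda_2)$ exists and is unique up to a change of basis, and
\begin{equation}\label{range}
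\operatorname{range}X_{2u}=\ker(X_{1u}^TM_u).
\end{equation}

\begin{thm}\label{thm-all}
The EEP is solvable if and only if $X_1^TM\wt X_1$ is nonsingular. In that case put
\begin{equation}\label{AC}
Z=(X_1^TM\wt X_1)^{-1}X_{1u}^TM_u,\qquad
\wt A=A+(\wt X_{1u}\wt\Lambda_1-A\wt X_{1u})Z,\qquad
\wt C=C+(\wt X_{1\phi}-C\wt X_{1u})Z.
\end{equation}
The solutions are exactly the systems with quadruples $(\wt H,\wt A,\wt C,\wt K_\phi)$, where $\wt H$ and $\wt K_\phi$ are symmetric and nonsingular and $\wt A\wt H=\wt H\wt A^T$. One may take
\begin{equation}\label{H}
\wt H=f(A)\left(M_u^{-1}-X_{1u}\Gamma_1^{-1}X_{1u}^T\right)+\wt X_{1u}\wt\Gamma_1^{-1}\wt X_{1u}^T,
\end{equation}
where $f$ is any real polynomial with no zero in the spectrum of $\Lambda_2$, and $\wt\Gamma_1$ is any nonsingular symmetric matrix with $\wt\Gamma_1\wt\Lambda_1=\wt\Lambda_1^T\wt\Gamma_1$. If $\Lambda_2$ is nonderogatory and has no eigenvalue in common with $\wt\Lambda_1$, every possible $\wt H$ has the form (\ref{H}).
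\end{thm}

\begin{proof}
Let $U=[\wt X_{1u}\ \ X_{2u}]$ and $\Lambda=\diag(\wt\Lambda_1,\Lambda_2)$. By (\ref{range}), $U$ is nonsingular if and only if $X_1^TM\wt X_1$ is.

(Necessity) For a solution, Lemma \ref{lem-quad} shows that the last $n_\phi$ rows of $[\wt X_1\ \ X_2]$ are combinations of the rows of $U$. Thus $\rank U=n_u$.

(Sufficiency) We have $ZU=[I\ \ 0]$. So (\ref{AC}) gives the unique matrices with $\wt AU=U\Lambda$ and $\wt CU=[\wt X_{1\phi}\ \ X_{2\phi}]$, and the description of the solutions follows from Lemma \ref{lem-quad}. Writing $\wt H=UWU^T$, the conditions on $\wt H$ say that $W$ is symmetric and nonsingular and
\begin{equation}\label{W}
\Lambda W=W\Lambda^T.
\end{equation}
Let $\Gamma_2=X_2^TMX_2$. Then $\Gamma_2\Lambda_2=-X_2^TKX_2$ is symmetric, and $[X_{1u}\ X_{2u}]^TM_u[X_{1u}\ X_{2u}]=\diag(\Gamma_1,\Gamma_2)$. Inverting this identity gives
\begin{equation}\label{rest}
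M_u^{-1}-X_{1u}\Gamma_1^{-1}X_{1u}^T=X_{2u}\Gamma_2^{-1}X_{2u}^T.
\end{equation}
Hence (\ref{H}) corresponds to $W=\diag(\wt\Gamma_1^{-1},f(\Lambda_2)\Gamma_2^{-1})$, which has the required properties. A matrix $\wt\Gamma_1$ exists, since every real square matrix is similar to its transpose through a real symmetric matrix \cite{TZ}.

Finally, if the two spectra are disjoint, (\ref{W}) forces $W=\diag(W_1,W_2)$, and $W_2\Gamma_2$ commutes with $\Lambda_2$. For nonderogatory $\Lambda_2$ this means that $W_2\Gamma_2=f(\Lambda_2)$ for a real polynomial $f$.
\end{proof}

Zero and defective eigenvalues are allowed here. The family in \cite[Theorem 2.6]{Zhao} is the case $\wt X_1=X_1\Theta$, $f=1$, $\wt K_\phi=K_\phi$, in which, for nonzero eigenvalues,
$$\wt K^{-1}=K^{-1}+X_1\Lambda_1^{-1}\Gamma_1^{-1}X_1^T-\wt X_1\wt\Lambda_1^{-1}\wt\Gamma_1^{-1}\wt X_1^T.$$
(The formula printed there omits the inverses on $\Lambda_1$ and $\wt\Lambda_1$.) The formulas of \cite[Theorem 5.1]{ADGK}, applied to (\ref{pencil}), also leave $K_\phi$ and $X_2^TMX_2$ unchanged.

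We turn to the short-circuit spectrum. For an admissible system, set
\begin{equation}\label{L}
D=-K_\phi,\qquad L=(G^TD^{-1}G)^{-1/2}G^T,\qquad R=LC.
\end{equation}

\begin{lem}\label{lem-sc}
The short-circuit eigenvalues of an admissible system are the eigenvalues of $A+M_u^{-1}R^TR$.
\end{lem}

\begin{proof}
The ranges of $D^{1/2}N$ and $D^{-1/2}G$ are orthogonal complements, so $DN(N^TDN)^{-1}N^TD=D-L^TL$. By (\ref{inverse}), the Schur complement of the block $-N^TDN$ in (\ref{sc}) is
$$\lambda M_u+K_u+C^T(D-L^TL)C=M_u(\lambda I-A)-R^TR.\qedhere$$
\end{proof}

This leads to the following inverse eigenvalue problem. Let $\nu_1<\dots<\nu_s$ be real and $\nu_{s+1}=+\infty$. Let $d_1,\dots,d_s$ be positive integers, $\ell_k=d_1+\dots+d_k$ and $\ell=\ell_s$. Put
$$\Lambda=\diag(\nu_1I_{d_1},\dots,\nu_sI_{d_s}),\qquad V=[V_1,\dots,V_s],\quad V_k\in\R^{m\times d_k}.$$
Let $\mathcal S$ be the space of real symmetric matrices $W=\diag(W_1,\dots,W_s)$ with $W_k$ of order $d_k$, and define
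$$F_W(\lambda)=I_m-V(\lambda I-\Lambda)^{-1}WV^T=I_m-\sum_{k=1}^s\frac{V_kW_kV_k^T}{\lambda-\nu_k}.$$
This matrix is affine in $W$. For $W\succeq0$ in $\mathcal S$, let $\beta_1(W)\le\dots\le\beta_\ell(W)$ be the eigenvalues of
$$B(W)=\Lambda+W^{1/2}V^TVW^{1/2}.$$
Since $W^{1/2}$ commutes with $\Lambda$,
\begin{equation}\label{det}
\det(\lambda I-B(W))=\det(\lambda I-\Lambda)\det F_W(\lambda)=\det(\lambda I-\Lambda-WV^TV).
\end{equation}
The next lemma is a standard eigenvalue count for low rank modifications; cf.\ \cite{AG}.

\begin{lem}\label{lem-count}
Let $W\in\mathcal S$, $W\succeq0$ and $\nu_k<\mu<\nu_{k+1}$. The number of $\beta_i(W)$ greater than $\mu$ is $\ell-\ell_k$ plus the number of negative eigenvalues of $F_W(\mu)$. The number equal to $\mu$ is $\dim\ker F_W(\mu)$.
\end{lem}

\begin{proof}
Eliminating with either diagonal block shows that
$$\begin{bmatrix}\Lambda-\mu I&W^{1/2}V^T\\ VW^{1/2}&-I_m\end{bmatrix}$$
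is congruent both to $\diag(B(W)-\mu I,-I_m)$ and to $\diag(\Lambda-\mu I,-F_W(\mu))$. Compare the numbers of positive and of zero eigenvalues.
\end{proof}

\begin{thm}\label{thm-core}
Suppose that $\rank V_k=d_k$ for all $k$ and that $\nu_1<\mu_1<\nu_2<\dots<\nu_s<\mu_s$. There is exactly one $W\succeq0$ in $\mathcal S$ such that $\Lambda+WV^TV$ has the eigenvalues $\mu_k$ with multiplicities $d_k$. It is positive definite, depends real-analytically on $(\nu_k,\mu_k,V_k)_{k=1}^s$, and is the unique solution of
\begin{equation}\label{sdp0}
\max\ \tr(VWV^T)\quad\mbox{subject to}\quad W\in\mathcal S,\quad W\succeq0,\quad F_W(\mu_k)\succeq0\quad(k=1,\dots,s).
\end{equation}
\end{thm}

\begin{proof}
Let $b_1\le\dots\le b_\ell$ list the $\mu_k$ with multiplicities $d_k$. Call $W\in\mathcal S$ a \emph{match} if $W\succeq0$ and $\beta_i(W)=b_i$ for all $i$. By (\ref{det}), the matches are the matrices sought. A match is positive definite, because a null vector of $W_k$, extended by zeros, would be an eigenvector of $B(W)$ for $\nu_k$.

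(Convexity) With $\delta=\sum_kd_k(\mu_k-\nu_k)$, taking the trace of $B(W)$ gives
\begin{equation}\label{trace}
\sum_{i=1}^\ell\big(\beta_i(W)-b_i\big)=\tr(VWV^T)-\delta\qquad(W\in\mathcal S,\ W\succeq0).
\end{equation}
By Lemma \ref{lem-count}, $F_W(\mu_k)\succeq0$ if and only if $\beta_{\ell_k}(W)\le\mu_k$. Thus $W\succeq0$ is feasible for (\ref{sdp0}) if and only if $\beta_i(W)\le b_i$ for all $i$. By (\ref{trace}), the objective is at most $\delta$ on the feasible set, and the matches are exactly the feasible points where it equals $\delta$. The constraints are convex and the objective is linear, so the set of matches is convex.

(Uniqueness) Let $W$ and $W'$ be matches. Their mean is a match, so by Lemma \ref{lem-count} the kernel $\mathcal N_k$ of $F_W(\mu_k)+F_{W'}(\mu_k)$ has dimension $d_k$. Both summands are positive semidefinite, so both annihilate $\mathcal N_k$. For $v\in\mathcal N_k$ put $y=(\mu_kI-\Lambda)^{-1}V^Tv$. Then
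$$v=VWy=VW'y.$$
Hence $v\mapsto y$ is injective, and
$$(\Lambda+V^TVW)y=\Lambda y+V^Tv=\mu_ky=(\Lambda+V^TVW')y.$$
So the matrices $\Lambda+V^TVW$ and $\Lambda+V^TVW'$ both act as $\mu_kI$ on a common subspace of dimension $d_k$. The $\mu_k$ are distinct, so these subspaces span $\R^\ell$, and $V^TV(W-W')=0$. The $k$th diagonal block of this identity is $V_k^TV_k(W_k-W_k')=0$. Therefore $W=W'$.

(Local solvability) Let $W$ be a match, and let the columns of $Q_k\in\R^{m\times d_k}$ be an orthonormal basis of $\ker F_W(\mu_k)$. We claim that the linear map
$$\mathcal L:\mathcal S\to\mathcal S,\qquad \mathcal L(T)=\diag\big(Q_k^T\left[F_{W+T}(\mu_k)-F_W(\mu_k)\right]Q_k\big)_{k=1}^s,$$
is invertible. Suppose that $\mathcal L(T)=0$, and take $|t|$ so small that $W+tT\succ0$. The quadratic form of $F_{W+tT}(\mu_k)$ vanishes on the range of $Q_k$, so this matrix has at least $d_k$ nonpositive eigenvalues. By Lemma \ref{lem-count}, at least $\ell-\ell_k+d_k$ of the numbers $\beta_i(W+tT)$ are at least $\mu_k$. As this holds for every $k$,
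$$\beta_i(W+tT)\ge b_i\qquad(i=1,\dots,\ell).$$
Now (\ref{trace}) gives $t\,\tr(VTV^T)\ge0$ for both signs of $t$. Hence $\tr(VTV^T)=0$, and all the displayed inequalities are equalities. So $W+tT$ is a match, and uniqueness gives $T=0$. This proves the claim.

Complete $Q_k$ to an orthogonal matrix $[Q_k\ \ Q_k']$. Then
$$[Q_k\ \ Q_k']^TF_W(\mu_k)[Q_k\ \ Q_k']=\diag(0,E_k),\qquad E_k\succ0.$$
Keep these orthogonal matrices fixed, and let $W$ and the data $(\nu_j,\mu_j,V_j)_{j=1}^s$ vary in a small neighbourhood. Let $\Phi_k$ be the Schur complement of the lower right block of the transformed matrix (the whole matrix if $d_k=m$). Then $\Phi=\diag(\Phi_1,\dots,\Phi_s)$ is a real-analytic function with values in $\mathcal S$. It vanishes exactly when $\dim\ker F_W(\mu_k)=d_k$ for all $k$, that is, exactly at the matches. The off-diagonal blocks vanish at the base point, so the derivative of $\Phi$ with respect to $W$ there is $\mathcal L$. By the implicit function theorem, all nearby data have a match, which depends analytically on the data. (The use of $d_k(d_k+1)/2$ equations for a multiple eigenvalue follows \cite{FNO}.)

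(Existence) For $0\le\tau\le1$, replace $V$ by
$$V(\tau)=\begin{bmatrix}\tau V\\(1-\tau)I_\ell\end{bmatrix}.$$
There is a constant $c>0$ with $V_k(\tau)^TV_k(\tau)=\tau^2V_k^TV_k+(1-\tau)^2I\succeq cI$ for all $k$ and $\tau$. So the preceding steps apply, with $m+\ell$ in place of $m$. Let $\mathcal T$ be the set of $\tau$ for which a match exists. It contains $0$, where we take $W_k=(\mu_k-\nu_k)I$. It is open in $[0,1]$ by local solvability. It is closed, because every match satisfies $c\tr W\le\delta$ by (\ref{trace}), and a limit of matches is a match. Hence $1\in\mathcal T$. Since $V(1)^TV(1)=V^TV$, the given data have a match. By the first two steps it is the unique solution of (\ref{sdp0}).
\end{proof}

We return to the EEP. Let the original system be admissible, let $X_1^TM\wt X_1$ be nonsingular, and let $\wt\Lambda_1$ be real diagonal. The last condition costs nothing, since by Lemma \ref{lem-quad} the finite eigenvalues of any admissible system are real and semisimple. For the same reason we may take $\Lambda_2$ diagonal. All solutions have the same finite eigenpairs. Denote their distinct eigenvalues by $\nu_1<\dots<\nu_s$ and the multiplicities by $d_1,\dots,d_s$. We say that the modes of a system are \emph{visible} if $G^Tx_\phi\ne0$ for every eigenvector $x$ of a finite eigenvalue. We can now state the main result.

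\begin{thm}\label{thm-main}
In this setting, suppose that the updated modes are visible, and let
\begin{equation}\label{interlace}
\nu_1<\mu_1<\nu_2<\mu_2<\dots<\nu_s<\mu_s.
\end{equation}
\begin{enumerate}
\item[\rm(i)] The EEP has exactly one admissible solution with $\wt K_\phi=K_\phi$ whose short-circuit eigenvalues are the $\mu_k$ with multiplicities $d_k$. If $\wt X_1$ and $X_1$ have the same range, then also $\wt K_{u\phi}=K_{u\phi}$.
\item[\rm(ii)] With $\wt R=L\wt C$, its matrix $\wt H=\wt M_u^{-1}$ is the unique solution of the semidefinite program
\begin{equation}\label{sdp}
\max\ \tr(\wt RH\wt R^T)\quad\mbox{subject to}\quad H=H^T\succeq0,\quad \wt AH=H\wt A^T,\quad \wt R(\mu_kI-\wt A)^{-1}H\wt R^T\preceq I_m\quad(1\le k\le s).
\end{equation}
\item[\rm(iii)] Let $\mu_s<0$. If $m=n_\phi$, then $\wt K_u\succ0$. If $m<n_\phi$, there is an admissible solution, possibly with another $\wt K_\phi$, that has the same $\wt M_u$, the same short-circuit eigenvalues, and $\wt K_u\succ0$.
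\item[\rm(iv)] If $m=1$, then all $d_k=1$, and the short-circuit eigenvalues of every admissible solution satisfy (\ref{interlace}). Thus (\ref{interlace}) is necessary and sufficient in this case.
\end{enumerate}
\end{thm}

\begin{proof}
Order the columns of $U=[\wt X_{1u}\ \ X_{2u}]$ so that $\wt A=U\Lambda U^{-1}$ with $\Lambda=\diag(\nu_kI_{d_k})$, and put $V=\wt RU$. The columns of $\wt CU$ are the electric parts of the updated eigenvectors, so visibility means that $\rank V_k=d_k$ for all $k$.

By Theorem \ref{thm-all} and (\ref{W}), the admissible solutions with $\wt K_\phi=K_\phi$ correspond bijectively to the matrices $H=UWU^T$ with $W\in\mathcal S$ and $W\succ0$. For $H=UWU^T$ with $W\in\mathcal S$ we have
$$\wt A+H\wt R^T\wt R=U(\Lambda+WV^TV)U^{-1},\qquad \wt RH\wt R^T=VWV^T,\qquad I_m-\wt R(\lambda I-\wt A)^{-1}H\wt R^T=F_W(\lambda).$$
Lemma \ref{lem-sc} and Theorem \ref{thm-core} now give existence, uniqueness and (ii). If $\wt X_1=X_1\Theta$, then $\wt C=C$ by (\ref{AC}), and so $\wt K_{u\phi}=K_{u\phi}$.

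For (iii), let $D_\varepsilon=\varepsilon D+(1-\varepsilon)L^TL\succ0$ with $0<\varepsilon\le1$, and consider the solution with quadruple $(\wt H,\wt A,\wt C,-D_\varepsilon)$. Since $D_\varepsilon D^{-1}G=G$, replacing $D$ by $D_\varepsilon$ does not change $L$. It therefore does not change the short-circuit eigenvalues. By (\ref{inverse}),
$$\wt K_u=-\wt M_u(\wt A+\wt H\wt R^T\wt R)-\varepsilon\,\wt C^T(D-L^TL)\wt C.$$
The first term is symmetric, and it is positive definite because $\wt M_u\succ0$ and all $\mu_k<0$. Hence $\wt K_u\succ0$ for small $\varepsilon$. If $m=n_\phi$, then $L^TL=D$ and $D_\varepsilon=D$.

For (iv), $d_k=\rank V_k\le1$. Given an admissible solution, form $L$ and $V$ with its own dielectric matrix. Then $F_W(\lambda)=1-\sum_kW_kV_k^2/(\lambda-\nu_k)$ with all $W_kV_k^2>0$. This function increases from $-\infty$ to $+\infty$ between consecutive poles, and from $-\infty$ to $1$ on $(\nu_s,\infty)$. It has one zero in each of these $s$ intervals, and (\ref{det}) completes the proof.
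\end{proof}

Taking the $\mu_k$ to be the original short-circuit eigenvalues gives no spillover in either spectrum. The change of the eigendata may be large, as long as the hypotheses hold. The next result shows that they hold for all small changes of an interlacing system.

\begin{cor}\label{cor-small}
Let the original system be admissible, with simple finite eigenvalues that its short-circuit eigenvalues interlace as in (\ref{interlace}). Let $\Lambda_1$ and $\wt\Lambda_1$ be real diagonal. If $\epsilon=\|\wt X_1-X_1\|+\|\wt\Lambda_1-\Lambda_1\|$ is small enough, exactly one admissible solution with $\wt K_\phi=K_\phi$ keeps all short-circuit eigenvalues. It satisfies $\|\wt M-M\|+\|\wt K-K\|=O(\epsilon)$.

The hypothesis holds for an admissible system with visible modes if $m=1$, or if the finite eigenvalues are simple and their smallest gap exceeds $\|RM_u^{-1}R^T\|_2$.
\end{cor}

\begin{proof}
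By Lemma \ref{lem-sc}, an eigenvector with $G^Tx_\phi=0$ would give a common point of the two spectra. So the original modes are visible. Visibility, simplicity, (\ref{interlace}) and the nonsingularity of $X_1^TM\wt X_1$ persist for small $\epsilon$, and Theorem \ref{thm-main} applies. The solution is analytic in the data by Theorem \ref{thm-core}, and by uniqueness it is the original system when $\epsilon=0$. This gives the estimate.

For $m=1$, the last assertion is Theorem \ref{thm-main}(iv) with unchanged eigendata. In the other case, use $M_u$-orthonormal eigenvectors of the original system, so that $W=I$ and $VV^T=RM_u^{-1}R^T$. Weyl's inequality gives $\beta_k<\nu_{k+1}$. Choose a unit vector $z$ in the span of the first $k$ eigenvectors of $B(I)$ whose first $k-1$ coordinates vanish. Then $\beta_k\ge z^T\Lambda z+\|Vz\|^2>\nu_k$, since $z^T\Lambda z=\nu_k$ only for $z=\pm e_k$, and $Ve_k\ne0$.
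\end{proof}

For one port the semidefinite program has a closed form solution.

\begin{cor}\label{cor-one}
In Theorem \ref{thm-main}, let $m=1$ and let the original modes also be visible. Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $\Lambda_1$, and write $\wt\Lambda_1=\diag(\tilde\lambda_i)$ and $\wt X_1=[\tilde x_1,\dots,\tilde x_p]$. Suppose that the $\mu_k$ arise from the original short-circuit spectrum by replacing $\eta_1,\dots,\eta_q$ with $\tilde\eta_1,\dots,\tilde\eta_q$, where $q\ge0$. Put
$$g(\lambda)=1-R(\lambda I-A)^{-1}M_u^{-1}R^T,\qquad r(\lambda)=\prod_{i=1}^p\frac{\lambda-\lambda_i}{\lambda-\tilde\lambda_i}\prod_{j=1}^q\frac{\lambda-\tilde\eta_j}{\lambda-\eta_j},$$
with common factors cancelled. Then
\begin{equation}\label{closed}
\wt H=r(A)\left(M_u^{-1}-X_{1u}\Gamma_1^{-1}X_{1u}^T\right)-\sum_{i=1}^p\frac{\operatorname{Res}_{\tilde\lambda_i}(rg)}{(L\tilde x_{i\phi})^2}\,\tilde x_{iu}\tilde x_{iu}^T.
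\end{equation}
If $r\not\equiv1$, then $\rank(\wt M_u-M_u)\ge n_u-2p-q+1$, and $X_2^T\wt MX_2=X_2^TMX_2$ is possible only if $n_u-q\le2p-1$.
\end{cor}

\begin{proof}
By (\ref{det}), $g$ is the quotient of the monic short- and open-circuit characteristic polynomials. Its updated counterpart is therefore $F_W=rg$. Every eigenvalue of $A$ is a simple pole of $g$, and $F_W$ has only simple poles. So $r$ is finite on the spectrum of $A$, and $r(A)$ is defined.

Normalize $X_2$ so that $\Gamma_2=I$. At a retained eigenvalue $\nu_k$, the residues of $g$ and $F_W$ are $-V_k^2$ and $-W_kV_k^2$, whence $W_k=r(\nu_k)$. At $\nu_k=\tilde\lambda_i$ we have $V_k=L\tilde x_{i\phi}$ and $W_k=-V_k^{-2}\operatorname{Res}_{\tilde\lambda_i}(rg)$. Together with (\ref{rest}), this proves (\ref{closed}).

Finally, $X_2^T(\wt M-M)X_2=r(\Lambda_2)^{-1}-I$. The $n_u-p$ diagonal entries of $\Lambda_2$ are distinct, and $r-1\not\equiv0$ has at most $p+q-1$ zeros. Both remaining assertions follow.
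\end{proof}

If the open-circuit spectrum changes, then $r\not\equiv1$. Hence Theorem \ref{thm-main}(iv) and Corollary \ref{cor-one} give the bound $2p-1$ stated in the introduction for the updates of \cite{Zhao,ADGK}.

For $m\ge2$, interlacing is not necessary for each particular system, and we do not characterize the attainable non-interlacing spectra. Apart from boundary cases, however, no weaker condition on the two spectra alone is sufficient. To see this, let all $d_k=1$ and $m\le n_u$. Every $V\in\R^{m\times n_u}$ comes from an admissible system, namely the one with quadruple $(I,\Lambda,V,-I)$ and $G=I$. Suppose that a given spectrum is attainable for every $V$ of rank $m$ with nonzero columns. Let $V$ tend to a rank-one matrix with nonzero columns. The corresponding $W$ stay bounded, since $\tr(VWV^T)$ is fixed. Passing to a limit, the given spectrum belongs to a positive semidefinite perturbation of $\Lambda$ of rank at most one. It therefore satisfies (\ref{interlace}) with weak inequalities.

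Algorithm 1 summarizes the construction.

\begin{algorithm}[h]
\caption{Embedding with a prescribed short-circuit spectrum.}
{\bf Input:} $M_u,K,G,X_1,\wt X_1,\wt\Lambda_1$ and $\mu_1,\dots,\mu_s$ as in Theorem \ref{thm-main}.\\
{\bf Output:} $\wt M_u$ and $\wt K$.
\begin{algorithmic}[1]
\State Form $A$ and $C$ by Lemma \ref{lem-quad}, and $L$ by (\ref{L}).
\State Form $\wt A$ and $\wt C$ by (\ref{AC}).
\State Obtain $\wt H$ from (\ref{sdp}), or from (\ref{closed}) when Corollary \ref{cor-one} applies.
\State Apply (\ref{inverse}) to $(\wt H,\wt A,\wt C,K_\phi)$.
\end{algorithmic}
\end{algorithm}

Neither $X_2$ nor $\Lambda_2$ enters these formulas, although the hypotheses involve them. The retained short-circuit eigenvalues are absent from (\ref{closed}), and they can also be removed from (\ref{sdp}). Let
$$B_0=M_u^{1/2}(A+M_u^{-1}R^TR)M_u^{-1/2},\qquad B_1=B_0+\sum_{j=1}^q(\tilde\eta_j-\eta_j)z_jz_j^T,$$
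where the $z_j$ are orthonormal eigenvectors of the symmetric matrix $B_0$ for the eigenvalues $\eta_j$ to be replaced. Then $B_1$ has the target spectrum. Diagonalizing it orthogonally shows that the last $s$ constraints of (\ref{sdp}) are equivalent to
$$(I\otimes\wt R)(B_1\otimes I-I\otimes\wt A)^{-1}(I\otimes H\wt R^T)\preceq I.$$
This shows which data are needed; we make no claim about its cost for large models.

\section{Numerical examples}

The examples are small, and all numbers in them are exact.

\begin{exa}
Let $n_u=3$, $n_\phi=m=1$ and $G=1$. Take the system with
$$H=\diag\left(\tfrac{15}{8},\tfrac34,\tfrac38\right),\qquad A=\diag(-6,-4,-2),\qquad C=[1\ \ 1\ \ 1],\qquad K_\phi=-1.$$
Its short-circuit eigenvalues are $-5,-3,-1$. We move the eigenvalue $-2$ to $-\frac32$, keeping all open-circuit eigenvectors and all short-circuit eigenvalues.
\end{exa}

Here $r(\lambda)=(\lambda+2)/(\lambda+\frac32)$, so $r(-6)=\frac89$ and $r(-4)=\frac45$. The residue of $rg$ at $-\frac32$ is $-\frac7{30}$. Formula (\ref{closed}) gives
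$$\wt H=\diag\left(\tfrac53,\tfrac35,\tfrac7{30}\right).$$
By Corollary \ref{cor-one}, an admissible member of the family in \cite{Zhao} keeps at most one of the three short-circuit eigenvalues.

\begin{exa}
Let $n_u=n_\phi=m=2$, $G=M_u=I$, $K_\phi=-I$ and
$$K_u=\begin{bmatrix}31&-9\\-9&7\end{bmatrix},\qquad K_{u\phi}=\begin{bmatrix}3&0\\3&3\end{bmatrix}.$$
The open-circuit eigenvalues are $-40,-25$, and the short-circuit eigenvalues are $-34,-4$. We move $-25$, whose eigenvector is $X_1=[0,1,3,3]^T$, to $-20$ and keep the short-circuit spectrum.
\end{exa}

First take $\wt X_1=X_1$. Program (\ref{sdp}) maximizes $9h_1+18h_2$ over the feasible matrices $H=\diag(h_1,h_2)$. The upper bound $\delta=22$ is reached at $\wt H=\diag(\frac89,\frac79)$, where
$$F_W(-34)=\begin{bmatrix}\frac16&\frac12\\[2pt]\frac12&\frac32\end{bmatrix},\qquad
F_W(-4)=\begin{bmatrix}\frac{49}{144}&-\frac7{16}\\[2pt]-\frac7{16}&\frac9{16}\end{bmatrix}$$
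are singular and positive semidefinite. The blocks $K_{u\phi}$ and $K_\phi$ are unchanged, and
$$\wt M_u=\diag\left(\tfrac98,\tfrac97\right),\qquad \wt K_u=\begin{bmatrix}36&-9\\-9&\frac{54}7\end{bmatrix}.$$
The matrix $\wt M_u^{-1}\wt K_u$ has trace $38$ and determinant $136$, as required. The family in \cite{Zhao} has $h_1=1$. The trace condition then forces $h_2=\frac{13}{18}$, which gives the wrong determinant $\frac{317}2$.

Next take $\wt X_1=[1,1,3,3]^T$, which is outside the range of $X_1$. Algorithm 1 gives
$$\wt A=\begin{bmatrix}-40&20\\0&-20\end{bmatrix},\qquad \wt C=3I,\qquad \wt H=\frac19\begin{bmatrix}15&7\\7&7\end{bmatrix},\qquad
\wt A+\wt H\wt R^T\wt R=\begin{bmatrix}-25&27\\7&-13\end{bmatrix}.$$
The last matrix again has the eigenvalues $-34$ and $-4$.

Finally, return to $\wt X_1=X_1$ and $\wt K_\phi=K_\phi$, and ask for short-circuit eigenvalues $-20+\sigma_1$ and $-20+\sigma_2$ with $0<\sigma_1,\sigma_2<20$. This violates (\ref{interlace}). With $b=9h_2$, the trace and determinant conditions give
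$$2b^2-(\sigma_1+\sigma_2-20)b+\sigma_1\sigma_2=0.$$
If $\sigma_1+\sigma_2\le20$, there is no positive root. Otherwise $0<\sigma_1+\sigma_2-20<\min(\sigma_1,\sigma_2)$, and the discriminant is negative. So no such admissible solution exists, although the coupling has full rank.

\end{document}
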